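# A distance-based classifier attaining prespecified misclassification rates with the minimum sample size for multiclass, high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many training observations are needed to keep every misclassification rate of a high-dimensional, multiclass classifier below a prespecified level. Aoshima and Yata (2014) gave a sufficient number. Under their assumptions, we construct a procedure that meets the same levels conditionally on the training data. With three or more classes, it always uses asymptotically fewer observations, and the saving can be an arbitrarily large factor. Its sample size is given by a finite-dimensional design problem. When the distances between the means are of comparable size, we prove that no sequential sampling scheme and no classifier can give the conditional guarantee with a smaller leading constant in the minimax sense.

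**Keywords** Distance-based classifier · HDLSS · Minimax lower bound · Sample size determination · Two-stage procedure

## 1 Introduction

In gene expression studies and similar applications, a labeled observation has thousands of coordinates and is expensive to obtain. For such high-dimension, low-sample-size (HDLSS) data, Hall et al. (2005) described the behavior of Euclidean distances, and Chan and Hall (2009) removed the scale bias from distance-based classifiers. Optimality at given sample sizes was studied by Hall and Pham (2010), Abramovich and Pensky (2019) and Minsker et al. (2021). Dobbin and Simon (2007) and Sánchez et al. (2016) planned sample sizes for particular classifiers. We ask for the smallest total sample size when both the classifier and the allocation among the classes may be chosen freely.

Let $\pi_1,\dots,\pi_k$ be $p$-variate populations with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. The number $k\ge2$ is fixed, and limits are taken as $p\to\infty$. Put

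$$\delta_{ij}=\mu_i-\mu_j,\quad \Delta_{ij}=\|\delta_{ij}\|^2,\quad \sigma^2=\max_i\operatorname{tr}(\Sigma_i^2),\quad \lambda=\max_i\lambda_{\max}(\Sigma_i).$$

The experimenter specifies levels $\alpha_i\in(0,1/2)$ and bounds $0<\Delta_{iL}\le\min_{j\ne i}\Delta_{ij}$. Let $\Delta_L=\min_i\Delta_{iL}$. We measure sample sizes in units of

$$b=\sigma^2/\Delta_L^2,$$

and suppose throughout that $b\to\infty$. We use three conditions.

(C-i) For some constant $M$, $\operatorname{Var}\{(x-\mu_i)^TA(x-\mu_i)\}\le M\operatorname{tr}(A\Sigma_iA\Sigma_i)$ for $x\in\pi_i$, all $i$ and all symmetric $A$.

(C-ii) $\lambda/\sigma\to0$, and $\liminf\operatorname{tr}(\Sigma_i\Sigma_j)/\sigma^2>0$ for all $i,j$.

(C-iii) $a:=\max_{i\ne j}\delta_{ij}^T\Sigma_i\delta_{ij}/\Delta_{ij}^2\to0$.

*Remark 1* These conditions follow from (A-i), (A-ii) and (A-vi) of Aoshima and Yata (2014), respectively. For the first, their factor vector $y$ satisfies $\operatorname{Var}(y^TBy)=\sum_qB_{qq}^2(Ey_q^4-1)+2\sum_{q\ne s}B_{qs}^2$ for symmetric $B$. Their assumptions also give $b\to\infty$.

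Let $x_0$ be a new observation. From the mean $\bar x_i$ and covariance matrix $S_i$ of $n_i$ observations from $\pi_i$, define

$$Y_i(x_0|n_i)=\|x_0-\bar x_i\|^2-\operatorname{tr}(S_i)/n_i.$$

Write $e(i)$ for the probability of misclassifying $x_0\in\pi_i$, and $e(i|\mathcal D)$ for this probability given the training data $\mathcal D$. Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$, and put $z_{(i)}=z_{\alpha_i/(k-1)}$.

The misclassification rate adjusted classifier (MRAC) of Aoshima and Yata (2014) thresholds the differences $Y_i-Y_j$. Their Theorems 9 and 10 give $\limsup e(i)\le\alpha_i$ with sample sizes

$$C_i=\frac{(z_{(i)}+\max_{j\ne i}z_{(j)})^2\sigma}{\Delta_{iL}^2}\operatorname{tr}(\Sigma_i^2)^{1/4}\Big\{\operatorname{tr}(\Sigma_i^2)^{1/4}+\max_{j\ne i}\operatorname{tr}(\Sigma_j^2)^{1/4}\Big\}+1,\tag{1}$$

or with two-stage estimates of them. The geometric classifiers of Aoshima and Yata (2011, 2015) also use the differences among the $\operatorname{tr}(\Sigma_i)$. Aoshima and Yata (2019) treated strongly spiked eigenvalues, which we do not consider. To our knowledge, the minimum sample size has not been determined.

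In Sect. 2, we define a constant $L$ through a limiting Gaussian problem. In Sect. 3, we give a procedure whose total sample size $N$ and error rates satisfy

$$N\le\{L+o_P(1)\}b\quad\text{and}\quad e(i|\mathcal D)\le\alpha_i+o_P(1)\ \text{ for all }i.\tag{2}$$

The second statement concerns the classifier actually built, and it implies $\limsup e(i)\le\alpha_i$. In Sect. 4, we prove the matching lower bound and compare $Lb$ with $\sum_iC_i$. Sect. 5 gives an example, and Sect. 6 contains the proofs.

## 2 Multiclass classification by distance profiles

The distance from $x_0$ to a third class can help to decide between $\pi_i$ and $\pi_j$. We therefore use the whole profile $(Y_1,\dots,Y_k)$. Distance profiles were used as features by Dutta and Ghosh (2016) and Mo and Chen (2023). Here they also determine which classes should be sampled.

### 2.1 Asymptotic normality given the training data

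Put

$$D_{ij}=\frac{\Delta_{ij}}{\Delta_L},\quad K_{ij}=\frac{\operatorname{tr}(\Sigma_i\Sigma_j)}{\sigma^2},\quad F_{ij}=\frac{\operatorname{tr}\{(\Sigma_i-\Sigma_j)^2\}}{\sigma^2},\quad T_{ij}=\frac{|\operatorname{tr}(\Sigma_i-\Sigma_j)|}{\sigma}.$$

**Theorem 1** *Assume (C-i) to (C-iii), and let $x_0\in\pi_i$. Let $H$ be a set of classes such that $n_l\to\infty$, $n_l=O(b)$ and $aD_{il}^2\to0$ for $l\in H$. Define*

$$\xi_l=\frac{Y_l(x_0|n_l)-\|x_0-\mu_i\|^2-\Delta_{il}}{2\sigma(K_{il}/n_l)^{1/2}},\qquad l\in H.$$

*Then $\sup_B|P(\xi\in B|\mathcal D)-P(Z\in B)|=o_P(1)$, where $Z$ is a standard normal vector and $B$ ranges over convex Borel sets.*

*Remark 2* Hyodo et al. (2015) proved unconditional joint normality of the discriminant functions, in order to estimate the error of the Euclidean distance rule.

### 2.2 Sample size determination

We suppose that $D_{ij},K_{ij},F_{ij},T_{ij}$ have limits $d_{ij},\kappa_{ij},f_{ij},\tau_{ij}$ in $[0,\infty]$. This can always be arranged by passing to a subsequence.

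Call $i$ and $j$ *confusable* if $d_{ij}<\infty$, $f_{ij}=0$ and $\tau_{ij}<\infty$. This is an equivalence relation, because $D^{1/2}$, $F^{1/2}$ and $T$ obey the triangle inequality. We call its equivalence classes *clusters*.

For $i$ in a cluster $c$, let $H_c=\{l:d_{il}<\infty\}$ and $\kappa_{cl}=\kappa_{il}$. Neither depends on the choice of $i\in c$. For $\kappa_{cl}$, this follows from $|K_{il}-K_{jl}|\le F_{ij}^{1/2}$.

A *design* is a vector $\nu\in[0,\infty)^k$. It represents $\nu_lb$ observations from $\pi_l$, and its cost is $|\nu|=\sum_l\nu_l$. Theorem 1 suggests the following problem $\mathcal E(\nu)$. When the true class is $i\in c$, one is told $c$ and observes

$$y_l=d_{il}+2(\kappa_{cl}/\nu_l)^{1/2}Z_l\qquad(l\in H_c,\ \nu_l>0)$$

modulo a common additive constant. Define

$$\|y\|_c^2=\min_{t\in\mathbb R}\sum_{l\in H_c}\frac{\nu_l(y_l-t)^2}{4\kappa_{cl}},\qquad \rho_{ij}(\nu)=\|d_i-d_j\|_c\quad(i,j\in c),$$

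where $d_i=(d_{il})_{l\in H_c}$. Within a cluster, $\mathcal E(\nu)$ is a Gaussian shift problem with Mahalanobis distances $\rho_{ij}(\nu)$.

Let $\mathcal R(\nu)$ be the set of $e\in[0,1]^k$ such that some randomized rule in $\mathcal E(\nu)$ has error at most $e_i$ under each class $i$. With $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)^T$, define

$$L(e)=\inf\{|\nu|:e\in\mathcal R(\nu)\},\qquad L=L(\boldsymbol\alpha).\tag{3}$$

If all $\nu_l>0$, then $\rho_{ij}(\nu)>0$ for distinct $i,j\in c$. Scaling up such a design shows that $L<\infty$.

These definitions make sense for any partition into clusters, any sets $H_c\supseteq c$, any $\kappa_{cl}>0$, and any real $d_{il}$ with $d_{ii}=0$ and $d_{ij}>0$ for distinct $i,j\in c$. The next result holds in that generality.

**Proposition 1**

(i) *$\mathcal R(\nu)$ is compact. It is nondecreasing in $\nu$ and continuous in the Hausdorff metric.*

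(ii) *Suppose all $\nu_l>0$ and $e\in\mathcal R(\nu)\cap[0,1)^k$. For suitable real $\gamma_i$, the rule*

$$\operatorname*{argmin}_{i\in c}\{\|y-d_i\|_c^2+\gamma_i\}\tag{4}$$

*has errors at most $e_i$.*

(iii) *If in addition all $e_i>0$, then for each $s>1$ some rule in $\mathcal E(s\nu)$ has errors strictly below $e_i$ for all $i$.*

## 3 Misclassification rate adjusted classifier with the minimum sample size

### 3.1 Two-stage procedure

Choose a pilot size $m$ such that $\varepsilon=m/b$ satisfies

$$\varepsilon\to0\quad\text{and}\quad\omega/\varepsilon^3\to0,\qquad\text{where }\ \omega=\lambda^2/\sigma^2+a+1/b.\tag{5}$$

Such an $m$ exists because $\omega\to0$. In Sect. 3.2, we choose it from the data.

**First stage.** Take three independent batches of size $m$ from each class. Let $\bar x_i,S_i$ and $Y_i(\cdot|m)$ come from the first batch, and $\bar x_i',S_i'$ from the second. Compute

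$$\hat\sigma^2=\max_i\operatorname{tr}(S_iS_i'),\quad \hat b=\hat\sigma^2/\Delta_L^2,\quad\hat\varepsilon=m/\hat b,\quad \hat K_{ij}=\operatorname{tr}(S_iS_j')/\hat\sigma^2,$$

$$\hat D_{ij}=(\bar x_i-\bar x_j)^T(\bar x_i'-\bar x_j')/\Delta_L,\qquad \hat F_{ij}=\hat K_{ii}-\hat K_{ij}-\hat K_{ji}+\hat K_{jj}.$$

For each pair $i<j$, consider three comparisons. Each prefers $i$ at a point $x$ if its condition holds, and prefers $j$ otherwise.

(a) $Y_i(x|m)<Y_j(x|m)$.

(b) $Y_i(x|m)$ is closer to $\operatorname{tr}(S_i)$ than to $\operatorname{tr}(S_j)$.

(c) $(x-\bar x_i)^T(S_i'-S_j')(x-\bar x_i)/\hat\sigma^2$ is closer to $\hat K_{ii}-\hat K_{ij}$ than to $\hat K_{ji}-\hat K_{jj}$.

Retain the comparison that makes the fewest mistakes on the third batches of $\pi_i$ and $\pi_j$. Let $\hat e_{ij}=\hat e_{ji}$ be its number of mistakes divided by $m$.

A *plan* consists of a partition into clusters $c$, sets $H_c\supseteq c$, and positive multiples $N_1,\dots,N_k$ of $m$, subject to

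$$\hat F_{ij}\le\hat\varepsilon^{1/2}\quad\text{and}\quad\hat D_{il}\le1/\hat\varepsilon\qquad(i,j\in c;\ l\in H_c).\tag{6}$$

Its *estimated problem* is that of Sect. 2.2 with $\nu_l=N_l/\hat b$, $d_{il}=\hat D_{il}$ and $\kappa_{cl}=\hat K_{\min c,\,l}$. The plan is *feasible* if a rule in this problem has errors at most

$$\hat\alpha_i=\alpha_i-\sum_{j\notin c}\hat e_{ij}\qquad(i\in c).$$

Choose a feasible plan that minimizes $\sum_lN_l$, and take the $\gamma_i$ of Proposition 1(ii) for the levels $\hat\alpha_i$. If any step is undefined, stop and classify arbitrarily. This has probability tending to zero.

**Second stage.** Take $N_l$ new observations from each $\pi_l$, so that $N=3km+\sum_lN_l$. Classify $x_0$ as follows.

(Step 1) Select the cluster $c$ containing a class that is preferred at $x_0$ to every class outside $c$. There is at most one such cluster. If there is none, select any cluster.

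(Step 2) Apply (4), with the estimated quantities, to $y=(Y_l(x_0|N_l)/\Delta_L)_{l\in H_c}$. Break ties by the smallest index.

**Theorem 2** *Assume (C-i) to (C-iii) and (5). Then the procedure satisfies (2).*

*Remark 3* The geometric classifier adds $\{\operatorname{tr}(\Sigma_i-\Sigma_j)\}^2/\{2\max_{l=i,j}\operatorname{tr}(\Sigma_l)\}$ to $\Delta_{ij}$; see Sect. 2.1 of Aoshima and Yata (2014). Suppose this term is at least of order $\Delta_L$ and $\lambda=o(\Delta_L)$. Then $\tau_{ij}=\infty$, since $\operatorname{tr}(\Sigma_l)\ge\operatorname{tr}(\Sigma_l^2)/\lambda$. Thus, in this range, a pair for which that term gives a first-order gain is not confusable, and it imposes no constraint in (3).

### 3.2 Choice of the pilot sample size

Condition (5) involves unknown quantities. It can be met by two preliminary steps, starting from any $m_0$ with $m_0\to\infty$ and $m_0=o(b)$.

1. Take two batches of size $m_0$ from each class. Following the cross-data-matrix idea of Yata and Aoshima (2010), put
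$$\tilde\sigma^2=\max_i\operatorname{tr}(S_iS_i'),\quad\tilde\lambda^2=\max_i\lambda_{\max}(S_iS_i'),\quad\tilde b=\tilde\sigma^2/\Delta_L^2,\quad\zeta=\tilde\lambda/\tilde\sigma+m_0^{-1/2}.$$

2. Take three new batches of size $m_1=\lceil\tilde b\zeta^{1/3}\rceil$ from each class. Let $\hat\delta_{ij},\hat\delta_{ij}'$ be the mean differences in the first two, and $S_i''$ the covariance matrix in the third. Put
$$\tilde a=\max_{i\ne j}\frac{|\hat\delta_{ij}^TS_i''\hat\delta_{ij}'|}{(\hat\delta_{ij}^T\hat\delta_{ij}')^2},\qquad m=\lceil\tilde b(\zeta^{1/2}+\tilde a)^{1/4}\rceil.$$

Then run the procedure of Sect. 3.1 on new data.

**Theorem 3** *Assume (C-i) to (C-iii). The resulting procedure satisfies (2), with all preliminary observations counted in $N$.*

*Remark 4* Given pilot sizes satisfying condition (13) of Aoshima and Yata (2014), one may take for $m_0$ the square root of the largest, rounded up. Hence Theorem 3 needs nothing beyond the hypotheses of their Theorem 10.

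## 4 Optimality of the sample size

### 4.1 Lower bound for sequential procedures

A *sequential procedure* draws observations one at a time. It uses the past and external randomization to choose the next class or to stop. On stopping, it outputs a possibly randomized classifier, which is then applied to $x_0$.

For a rigid motion $g:x\mapsto Ox+\beta$, let $P_g$ denote probability when all the populations are moved by $g$. Rigid motions preserve our assumptions, $b$ and $L$. Define

$$L_*=\sup_{q\in[0,\infty)^k}\ \inf_{e\in[0,1]^k}\{L(e)+q^T(e-\boldsymbol\alpha)\}\le L.$$

**Theorem 4** *Let $\pi_i=N_p(\mu_i,\Sigma_i)$ satisfy (C-ii) and $\lambda=o(\Delta_L)$. Suppose that all $d_{ij}$ are finite and that $\Sigma_i=\Sigma_j$ for confusable $i,j$. Consider any sequential procedure, which may depend on all the $\mu_i$ and $\Sigma_i$ but not on $g$.*

(i) *If $e(i|\mathcal D)\le\alpha_i+o_P(1)$ for all $i$, uniformly in $g$, then there are motions $g_p$ under which*
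$$N\ge\{L-o_P(1)\}b.$$

(ii) *If only $\limsup\sup_g e(i)\le\alpha_i$ for all $i$, then $\liminf\sup_gE_g(N)/b\ge L_*$.*

*Remark 5* Take any populations satisfying (C-i) to (C-iii) with finite $d_{ij}$. For $i\in c$, replace $\pi_i$ by $N_p(\mu_i,s\Sigma_{\min c})$, where $s=\Delta_L/(\lambda\sigma)^{1/2}$. The new populations satisfy the hypotheses of Theorem 4 and have the same limiting problem. Hence $L$ is the exact minimax constant for the conditional guarantee in every limiting problem with finite $d_{ij}$. We claim no lower bound when some $d_{ij}=\infty$.

*Remark 6* If the eigenvalues are bounded away from zero and infinity, $\lambda=o(\Delta_L)$ is equivalent to $b=o(p)$. Theorem 4 then covers the whole HDLSS range.

### 4.2 Comparison with the MRAC

Let $\nu_i^0=\lim C_i/b$, along a further subsequence if necessary. The MRAC uses about $|\nu^0|b$ observations, and $0<|\nu^0|<\infty$.

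**Theorem 5** *Assume (C-ii).*

(i) *We have $L\le|\nu^0|$, with strict inequality whenever $k\ge3$. Also, $L=0$ if and only if no two classes are confusable. If $k=2$ and the classes are confusable, then $L=4(z_{\alpha_1}+z_{\alpha_2})^2/d_{12}^2$.*

*In the remaining parts, let all $\alpha_i=\alpha$ and put $z=z_{\alpha/(k-1)}$.*

(ii) *Let $h$ be the upper $\alpha$ point of $\max_{2\le j\le k}Z_j-Z_1$. If all $\Delta_{iL}$ are equal, then $L/|\nu^0|\le h^2/(2z^2)$. This bound tends to $1/2$ as $k\to\infty$.*

(iii) *If all $d_{ij}$ are finite and the means lie in an affine subspace of dimension $r$, then*
$$L\le\min\{16rz^2,\ 32r(r\log4+\log(1/\alpha))\}.$$

(iv) *Suppose some pair is confusable, and let $\rho_*^2=\max_{|\nu|=1}\min\rho_{ij}(\nu)^2$, with the minimum over confusable $i\ne j$. Then*
$$4z_\alpha^2/\rho_*^2\le L_*\le L\le4z^2/\rho_*^2.$$

*Remark 7* The constant $h$ is the one in the selection problem of Bechhofer (1954). With equal covariance matrices, levels and bounds $\Delta_{iL}$, we have $|\nu^0|=8kz^2\sim16k\log k$. In contrast, the second bound in (iii) does not depend on $k$.

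Part (iv) shows that requiring only the unconditional guarantee can save at most a factor $z^2/z_\alpha^2$. This factor equals one for $k=2$ and tends to one as $\alpha\to0$.

## 5 Example

Consider $k$ ordered classes, such as stages of a disease, with a common covariance matrix. Let the means be equally spaced on a line, so that $\Delta_{ij}=(i-j)^2\Delta_L$, and let all $\alpha_i=\alpha$.

Put $\nu_1=\nu_k=s$ and $\nu_l=0$ otherwise. Under class $i$, the variable $y_1-y_k$ has mean $(k-1)(2i-k-1)$ and variance $8/s$. Cutting at the midpoints gives errors at most $\alpha$ when $s=8z_{\alpha/2}^2/(k-1)^2$. Therefore

$$L\le16z_{\alpha/2}^2/(k-1)^2.$$

**Table 1** First-order total sample sizes, in units of $b$, for $\alpha=0.1$

| $k$ | MRAC, $8kz_{\alpha/(k-1)}^2$ | Upper bound on $L$ |
|---|---|---|
| 3 | 64.9 | 10.9 |
| 5 | 153.7 | 2.8 |
| 11 | 476.2 | 0.44 |

Each intermediate class needs only $o(b)$ observations. The entries are limits and omit the pilot cost, which may matter at moderate $p$.

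## 6 Proofs

When a statement holds in probability, we may choose events of probability tending to one on which it holds with nonrandom $o(1)$ bounds. We then argue along an arbitrary sequence of outcomes in these events. By taking subsequences, we may also suppose that partitions and subsets of $\{1,\dots,k\}$ do not depend on $p$.

We need two moment bounds. Let $S$ be the covariance matrix of $n$ observations from one class, with population covariance $\Sigma$, and let $u_s$ be the observations minus their population mean. Then

$$S=\frac1n\sum_su_su_s^T-\frac1{n(n-1)}\sum_{s\ne t}u_su_t^T.$$

After symmetrizing $A$, (C-i) gives, for every square matrix $A$,

$$\operatorname{Var}\{\operatorname{tr}(AS)\}\le M'\operatorname{tr}(A\Sigma A^T\Sigma)/n,\tag{7}$$

where $M'$ depends only on $M$. In particular, $\operatorname{Var}(v^TSw)\le M'(v^T\Sigma v)(w^T\Sigma w)/n$. For positive semidefinite $B$, summing over pairs of columns of $B^{1/2}$ gives

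$$E\operatorname{tr}(BSBS)\le\operatorname{tr}(B\Sigma B\Sigma)+M'\{\operatorname{tr}(B\Sigma)\}^2/n.\tag{8}$$

### 6.1 Proof of Theorem 1

Write $u=x_0-\mu_i$ and $\bar u_l=\bar x_l-\mu_l$. Then

$$Y_l=\|u\|^2+\Delta_{il}-2u^T\bar u_l+R_l,\qquad ER_l^2=O(a\Delta_{il}^2+\sigma^2/n_l^2),\tag{9}$$

where $R_l=2\delta_{il}^T(u-\bar u_l)+\sum_{s\ne t}u_{ls}^Tu_{lt}/\{n_l(n_l-1)\}$. The hypotheses give $n_lER_l^2/\sigma^2\to0$.

We use two independent copies, as in Diaconis and Freedman (1984). Let $u'$ be an independent copy of $u$, and form $\xi'$ from $u'$ and the same training data. Since $\operatorname{tr}\{(\Sigma_i\Sigma_l)^2\}\le\lambda^2\sigma^2$, we have

$$u^T\Sigma_lu=\sigma^2K_{il}+O_P(\lambda\sigma),\qquad u^T\Sigma_lu'=O_P(\lambda\sigma).\tag{10}$$

Given $(u,u')$, the vectors $n_l^{1/2}(u^T\bar u_l,u'^T\bar u_l)/\sigma$ are independent over $l$. Each is a normalized i.i.d. sum with covariance matrix $K_{il}I_2+o_P(1)$. Its summands have fourth moments $O_P(1)$, because (C-i) gives $E(v^Tu_{ls})^4\le(M+1)(v^T\Sigma_lv)^2$. By Lyapunov's theorem, $(\xi,\xi')$ converges in law to two independent standard normal vectors.

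For bounded continuous $\phi$, the first two moments of $E\{\phi(\xi)|\mathcal D\}$ therefore tend to $E\phi(Z)$ and $\{E\phi(Z)\}^2$. Thus the conditional law of $\xi$ converges weakly in probability. Weak convergence to an absolutely continuous law on a Euclidean space is uniform over convex Borel sets (Ranga Rao 1962), which gives the result. □

### 6.2 Proof of Proposition 1

It suffices to treat one cluster with at least two members, and rules taking values in that cluster. The set of error vectors is convex. It is compact by the weak-* compactness of the set of randomized rules.

(i) In a Gaussian shift problem with identity covariance, translate the first mean to zero. The Gram matrix $G$ of the means is determined by their pairwise distances. By sufficiency and rotation, the problem is equivalent to the one whose means are the columns of $G^{1/2}$. The matrix square root is continuous, so we obtain the following fact.

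(G) If two Gaussian shift problems have bounded pairwise distances that differ by $o(1)$, every error vector of one is within $o(1)$ of an error vector of the other.

As $\rho_{ij}(\nu)$ is continuous, so is $\mathcal R(\nu)$. Monotonicity follows by adding independent noise and discarding coordinates.

(ii) Choose a rule whose error vector $e'$ minimizes $t=\max_i(e_i'-e_i)$. Then $t\le0$. Separate the set of error vectors from the open orthant $\{x:x_i<e_i+t\text{ for all }i\}$. This shows that the rule is Bayes for some probability vector $q$.

If $q_i=0$, then $e_i'=1$, which is impossible. Since the means are distinct, the Bayes rule is unique almost everywhere. It is (4) with $\gamma_i=-2\log q_i$.

(iii) In $\mathcal E(s\nu)$, add noise to reproduce $\mathcal E(\nu)$ and apply the rule from (ii). The resulting rule has errors at most $e_i$. At every observation, it chooses each class with positive probability, because each decision region of (4) has positive measure.

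If no rule had all errors strictly below $e_i$, separation would make this rule Bayes. That is impossible, since Bayes rules here are nonrandomized almost everywhere. □

### 6.3 Proof of Theorem 2

*Pilot estimates.* By (5),

$$\lambda/\sigma=o(\varepsilon),\quad a=o(\varepsilon^3),\quad b^{-1}=o(\varepsilon^3),\quad m^{-1/2}=o(\varepsilon).$$

Conditioning on $S_j'$ and using (7) and (8), we get $\operatorname{Var}\{\operatorname{tr}(S_iS_j')\}=O(\sigma^4/m)$. With $V=(\Sigma_i+\Sigma_j)/m$ and $i\ne j$, we also have

$$\operatorname{Var}(\Delta_L\hat D_{ij})=2\delta_{ij}^TV\delta_{ij}+\operatorname{tr}(V^2)\le4a\Delta_{ij}^2/m+4\sigma^2/m^2.\tag{11}$$

Both statistics are unbiased. Hence

$$\hat b/b=1+o_P(\varepsilon),\quad \hat K_{ij}=K_{ij}+o_P(\varepsilon),\quad \hat D_{ij}=D_{ij}+o_P(1+\varepsilon D_{ij}).\tag{12}$$

In particular, $\hat F_{ij}=F_{ij}+o_P(\varepsilon)$, and $\hat D_{ij}/D_{ij}\to1$ in probability for $i\ne j$. Also, (7) gives $\operatorname{tr}(S_i)=\operatorname{tr}(\Sigma_i)+o_P(\sigma)$.

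*A candidate partition.* Join $i$ and $j$ when $D_{ij}\le\varepsilon^{-3/4}$, $F_{ij}\le\varepsilon$ and $\tau_{ij}<\infty$. Take the connected components $c'$ as clusters, and put

$$H_{c'}=\{l:d_{il}<\infty\text{ for some }i\in c'\}.$$

For $i,j\in c'$ and $l\in H_{c'}$, the triangle inequalities give $D_{il}=O(\varepsilon^{-3/4})$, $F_{ij}=O(\varepsilon)$ and $\tau_{ij}<\infty$. Thus (6) holds with probability tending to one.

We claim that $\hat e_{ij}=o_P(1)$ when $i<j$ lie in different components. Let $x_0\in\pi_s$, where $s\in\{i,j\}$. By Markov's inequality, it suffices to find one comparison whose unconditional error tends to zero for both values of $s$.

If $D_{ij}>\varepsilon^{-3/4}$, then (9) gives

$$(Y_j-Y_i)/\Delta_{ij}=\pm1+O_P(a^{1/2}+\varepsilon^{1/4}),$$

with the plus sign when $s=i$. So (a) succeeds.

Otherwise $\Delta_{ij}\le\varepsilon^{-3/4}\sigma b^{-1/2}=o(\sigma)$. Then (9) and (C-i) give $Y_i=\operatorname{tr}(\Sigma_s)+O_P(\sigma)$. If $\tau_{ij}=\infty$, it follows that (b) succeeds.

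In the remaining case, $F_{ij}>\varepsilon$. Write $x_0-\bar x_i=u+v$, where $u=x_0-\mu_s$ and $v=\delta_{si}-\bar u_i$. For $l\in\{i,j\}$,

$$v^T\Sigma_lv=O_P(a\Delta_{ij}^2+\sigma^2/m)=o_P(\varepsilon^2\sigma^2).$$

Use (10), the Cauchy–Schwarz inequality, and (7) for the independent matrix $S_l'$. They give

$$(u+v)^TS_l'(u+v)/\hat\sigma^2=K_{sl}+o_P(\varepsilon).$$

The statistic in (c) is therefore within $o_P(\varepsilon)$ of the correct reference value. The two reference values differ by $F_{ij}+o_P(\varepsilon)$, so (c) succeeds. This proves the claim.

*Sample size.* Fix $\eta>0$. Proposition 1 gives a positive design $\nu$ with $|\nu|<L+\eta$, and a rule $\psi$ in $\mathcal E(\nu)$ with errors strictly below the $\alpha_i$. Complete the candidate plan by setting $N_l=m\lceil\nu_lb/m\rceil$. Then $N_l/\hat b\to\nu_l$ in probability.

Consider the following rule in its estimated problem. Given $c'$, find the nearest mean $j\in c'$. Let $c$ be the limiting cluster of $j$, and apply $\psi$ to the coordinates in $H_c\subseteq H_{c'}$.

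Suppose the true class is $i\in c'$. If $j\in c'$ has $d_{ij}=\infty$, its Mahalanobis distance from $i$ diverges, as the coordinates $i$ and $j$ alone show. So with probability tending to one, the nearest mean has $d_{ij}<\infty$ and is confusable with $i$.

By (12), the law of the coordinates indexed by $\{l:d_{il}<\infty\}$ converges in total variation to their law in $\mathcal E(\nu)$. The errors of our rule thus tend to those of $\psi$. Since $\hat\alpha_i\to\alpha_i$ for the candidate plan, that plan is feasible with probability tending to one.

By minimality and $m=o(b)$, we obtain $P\{N\le(L+\eta)b\}\to1$.

*Error rates.* Now consider the plan actually selected, and let $x_0\in\pi_i$ with $i\in c$. Given the first two batches, Chebyshev's inequality shows that every empirical comparison error is within $O_P(m^{-1/2})$ of its conditional probability. There are only finitely many comparisons. Hence Step 1 fails to select $c$ with conditional probability at most

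$$\sum_{j\notin c}\hat e_{ij}+o_P(1).\tag{13}$$

Condition on the pilot data. By (6) and (12), for $l\in H_c$ we may assume

$$D_{il}\le2/\varepsilon,\quad\hat D_{il}-D_{il}\to0,\quad\hat K_{\min c,\,l}-K_{il}\to0,\quad m\le N_l=O(b).$$

In particular, $aD_{il}^2\to0$, so Theorem 1 applies to the second-stage data. Moreover,

$$\Big(\frac{N_l}{4\hat b\hat K_{\min c,\,l}}\Big)^{1/2}\Big(y_l-\frac{\|x_0-\mu_i\|^2}{\Delta_L}-\hat D_{il}\Big)=\{1+o(1)\}\xi_l+o(1),$$

where the $o(1)$ terms are fixed by the pilot data.

Rule (4) ignores a common additive constant, and its decision regions are convex. By Theorem 1, its conditional error is within $o_P(1)$ of its error in the estimated problem, which is at most $\hat\alpha_i$. Adding (13) proves (2). □

### 6.4 Proof of Theorem 3

As in (12), $\tilde\sigma/\sigma\to1$ in probability. Applying (8) twice, together with (7), gives

$$E\tilde\lambda^4\le\sum_iE\operatorname{tr}\{(S_iS_i')^2\}=O(\lambda^2\sigma^2+\sigma^4/m_0).$$

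Hence $\zeta=o_P(1)$.

Choose $i$ and a unit vector $v$ with $\Sigma_iv=\lambda v$. By (7), the independent centered vectors $(S_i-\Sigma_i)v$ and $(S_i'-\Sigma_i)v$ have covariance matrices at most $M'\lambda\Sigma_i/m_0$. Therefore

$$v^TS_iS_i'v=\lambda^2\{1+o_P(1)\}+O_P(\lambda\sigma/m_0).$$

On the other hand, $\|S_i^{1/2}S_i'^{1/2}\|_{\rm op}\le\tilde\lambda$, so

$$v^TS_iS_i'v\le\tilde\lambda(v^TS_iv\cdot v^TS_i'v)^{1/2}=\tilde\lambda\lambda\{1+o_P(1)\}.$$

Together these give $\lambda/\sigma=O_P(\zeta)$. Also, $b^{-1/2}\le m_0^{-1/2}\le\zeta$ eventually.

Condition on the first step, and put $t=m_1/b=\zeta^{1/3}\{1+o_P(1)\}$. The statistic $\hat\delta_{ij}^TS_i''\hat\delta_{ij}'$ is unbiased for $J=\delta_{ij}^T\Sigma_i\delta_{ij}$. With $V=(\Sigma_i+\Sigma_j)/m_1$, (7) bounds its variance by

$$\frac{M'\{J+\operatorname{tr}(\Sigma_iV)\}^2}{m_1}+2\delta_{ij}^T\Sigma_iV\Sigma_i\delta_{ij}+\operatorname{tr}\{(\Sigma_iV)^2\}
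=O\Big\{\frac{(J+\sigma^2/m_1)^2+\lambda^2J}{m_1}+\frac{\lambda^2\sigma^2}{m_1^2}\Big\}.$$

Since $J\le a\Delta_{ij}^2$ and $\Delta_{ij}^2\ge\sigma^2/b$, its standard deviation divided by $\Delta_{ij}^2$ is

$$O\{t^{-3/2}b^{-1/2}+\lambda/(\sigma t)\}=O_P(\zeta^{1/2}).$$

By (11), $\hat\delta_{ij}^T\hat\delta_{ij}'/\Delta_{ij}=1+O_P(\zeta^{1/2})$ as well. Thus $\tilde a=a+O_P(\zeta^{1/2})$.

It follows that $\zeta^{1/2}+\tilde a=o_P(1)$ and $\omega=O_P(\zeta^{1/2}+\tilde a)$. So the chosen $m$ satisfies (5) in probability. Apply Theorem 2 conditionally on the preliminary data, whose total size is $o_P(b)$. □

### 6.5 Proof of Theorem 4

We may take $\mu_1=0$, so that $\|\mu_i\|^2=O(\Delta_L)$ for all $i$. Note that $b\lambda^2=o(\sigma^2)$ and $\Delta_L=o(\sigma)$. Write $\Sigma_c$ for the covariance matrix in cluster $c$.

*Reduction by invariance.* We average over motions, in the manner of the Hunt–Stein argument. Represent the potential observations as $Ox_{ls}+\beta$, with independent $x_{ls}\sim N_p(\mu_l,\Sigma_l)$. Let $O$ be Haar distributed, let $\beta\sim N_p(0,s_p^2I)$, and let $U$ be the external randomization, all independent.

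Put $\beta'=\beta+Ox_{11}$. For $s_p$ large enough, the joint law of $(O,(x_{ls}),U,\beta')$ is within $1/p$ in total variation of the law under which $\beta'\sim N_p(0,s_p^2I)$ is independent of the rest. We work under this latter law. The observations are $O(x_{ls}-x_{11})+\beta'$, and the new point is $O(x_0-x_{11})+\beta'$.

Fix $B\ge0$. For a vector of counts $n$ with $|n|\le Bb$, let $X$ have as its columns the first $n_l+\lceil b^{1/2}\rceil$ vectors $x_{ls}$ of each class. Let $n'$ be the number of columns, $\bar x$ their average, and $\mathcal V$ the span of their differences.

Let $\mathcal G_n$ be generated by $X$, $U$, $\beta'$ and the restriction of $O$ to $\mathcal V$. Let $A_n$ be the event that the procedure stops with counts $n$. Both $A_n$ and the classifier output on $A_n$ are $\mathcal G_n$-measurable.

Given $\mathcal G_n$, the matrix $O$ is uniform among the orthogonal extensions of its restriction. So the conditional law of $O(x_0-x_{11})$ depends on $x_0$ only through the length of $x_0-x_{11}$ and its projection on $\mathcal V$. Since $\bar x-x_{11}\in\mathcal V$, these carry the same information as

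$$W_1=X^Tx_0\ \text{ modulo multiples of }\mathbf 1,\qquad W_2=\|x_0-\bar x\|^2.$$

On $A_n$, define $\bar e_i=E\{e(i|\mathcal D)|\mathcal G_n\}$. With $X$ fixed, $\bar e$ is thus the error vector of a randomized rule based on $(W_1,W_2)$. We shall show that, outside an event of probability $o(1)$ and uniformly in $|n|\le Bb$,

$$\operatorname{dist}\{\bar e,\mathcal R(n/b)\}=o(1)\quad\text{on }A_n.\tag{14}$$

*Bounds on the training data.* Write $X=X_\mu+X_u$, where $X_\mu$ contains the population means. Let $l(s)$ be the class of column $s$. We claim that

$$\|X_u^T\mu_i\|=o_P(\sigma),\qquad \|X^T\Sigma_cX/\sigma^2-\operatorname{diag}(\kappa_{c,l(s)})\|_{\rm op}=o_P(1)\tag{15}$$

uniformly in $n$. Both bounds pass to subsets of the columns. It is therefore enough to treat one matrix with $\lceil Bb\rceil+\lceil b^{1/2}\rceil$ columns per class.

The first bound follows from $E\|X_u^T\mu_i\|^2=O(b\lambda\Delta_L)=o(\sigma^2)$.

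For the second, let $v$ be a unit vector. Then $\|\Sigma_c^{1/2}X_uv\|^2$ has the law of $\sum_jw_jZ_j^2$, where $0\le w_j\le\lambda^2$ and

$$\sum_jw_j=\sum_sv_s^2\operatorname{tr}(\Sigma_c\Sigma_{l(s)})\le\sigma^2.$$

By Lemma 1 of Laurent and Massart (2000), such a sum deviates from its mean by more than $2\|w\|_2x^{1/2}+2\|w\|_\infty x$ with probability at most $2e^{-x}$. Take $x=3n'$ and a $1/4$-net of the unit sphere with at most $9^{n'}$ points. A union bound gives

$$\|X_u^T\Sigma_cX_u-E(X_u^T\Sigma_cX_u)\|_{\rm op}=O_P(\lambda\sigma b^{1/2}+\lambda^2b)=o_P(\sigma^2).$$

Finally, $\|\Sigma_c^{1/2}X_\mu\|_{\rm op}^2=O(b\lambda\Delta_L)=o(\sigma^2)$. This proves (15). From now on, fix $X$ satisfying (15) with nonrandom bounds.

*The statistic $W_1$.* Within a cluster $c$, $W_1$ forms a Gaussian shift problem. Its squared distances are

$$\min_t(X^T\delta_{ij}-t\mathbf1)^T(X^T\Sigma_cX)^{-1}(X^T\delta_{ij}-t\mathbf1).$$

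By (15) and $\|X_\mu^T\delta_{ij}\|=O(\sigma)$, this equals

$$\min_t\sum_l\frac{n_l(\mu_l^T\delta_{ij}-t)^2}{\sigma^2\kappa_{cl}}+o(1)=\rho_{ij}(n/b)^2+o(1).\tag{16}$$

The last equality holds because $\Delta_{il}-\Delta_{jl}+2\mu_l^T\delta_{ij}$ does not depend on $l$.

*The statistic $W_2$.* For $i\in c$, write $x_0=\mu_i+\Sigma_c^{1/2}Z$. Let $\Pi$ be the orthogonal projection on the column space of $\Sigma_c^{1/2}X$. Its rank is $O(b)$, and $W_1$ is a function of $\Pi Z$. Put

$$v=\mu_i-\bar x+\Sigma_c^{1/2}\Pi Z,\qquad A=(I-\Pi)\Sigma_c(I-\Pi).$$

Then

$$W_2=\|v\|^2+2v^T\Sigma_c^{1/2}(I-\Pi)Z+Z^TAZ.$$

By (15) and $n'\to\infty$, we have $\mu_i^T\bar x=o(\sigma)$ and $\bar x^T\Sigma_c\bar x=O(\sigma^2/n')=o(\sigma^2)$. Also, $\|\Pi\Sigma_c\|_F^2=O(b\lambda^2)=o(\sigma^2)$. Computing means and variances gives

$$\|v\|^2=\|\bar x\|^2+\operatorname{tr}(\Pi\Sigma_c)+o_P(\sigma),\qquad v^T\Sigma_cv=o_P(\sigma^2).$$

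Furthermore, $\|A-\Sigma_c\|_F=o(\sigma)$ and $\|A\|_{\rm op}\le\lambda=o(\sigma)$. By Lyapunov's theorem, the conditional law of

$$\tilde W_2=\frac{W_2-\|\bar x\|^2-\operatorname{tr}(\Sigma_c)}{\{2\operatorname{tr}(\Sigma_c^2)\}^{1/2}}$$

given $\Pi Z$ tends weakly to $N(0,1)$, in probability.

This convergence also holds in total variation. Let $w_j$ now be the eigenvalues of $A/\{2\operatorname{tr}(\Sigma_c^2)\}^{1/2}$. Then $\sum_jw_j^2\to1/2$ and $\max_jw_j\to0$. Eventually they can be split into four groups, each with sum of squares at least $1/10$. Whatever the linear term, the conditional characteristic function has modulus at most

$$\prod_j(1+4w_j^2t^2)^{-1/4}\le(1+2t^2/5)^{-1}.$$

This bound is integrable, so Fourier inversion and Scheffé's lemma apply.

Consequently, under every $i\in c$, we may replace $\tilde W_2$ by an independent $N(0,1)$ variable at a cost of $o(1)$ in total variation. Now (16) and (G) apply in each cluster. Since $\mathcal E(n/b)$ reveals the cluster, the resulting rules can be combined, and (14) follows.

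*Proof of (i).* We may assume $L>0$. Take $B<L$. By Proposition 1(i), the set $\bigcup_{|\nu|\le B}\mathcal R(\nu)$ is compact. By (3), $\max_i(e_i-\alpha_i)$ is positive on this set, so it has a positive minimum there. On the other hand, Jensen's inequality on each $A_n$ gives

$$E\{1_{N\le Bb}(\bar e_i-\alpha_i)_+\}\le E\{e(i|\mathcal D)-\alpha_i\}_+\to0.$$

With (14), this forces $P(N\le Bb)\to0$. Let $B$ increase to $L$ sufficiently slowly. For each $p$, choose a motion $g_p$ at which $P_g(N\le Bb)$ is at most its average over $g$.

*Proof of (ii).* Fix $q\ge0$, and take $B=\inf_e\{L(e)+q^Te\}$. Then $|\nu|+q^Te\ge B$ whenever $e\in\mathcal R(\nu)$. Apply (14) on $\{N\le Bb\}$, and note that $\min(N/b,B)=B$ on its complement. We get

$$E\min(N/b,B)+\sum_iq_iE\,e(i|\mathcal D)\ge B-o(1).$$

All these variables are bounded, so the initial change of law contributes only $o(1)$. Hence $\liminf\sup_gE_g(N)/b\ge B-q^T\boldsymbol\alpha$. Take the supremum over $q$. □

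### 6.6 Proof of Theorem 5

(i) Let $i\ne j$ be confusable. Then $\kappa:=\kappa_{ii}=\kappa_{ij}=\kappa_{jj}\le1$, and (1) gives

$$\min(\nu_i^0,\nu_j^0)\ge2\kappa(z_{(i)}+z_{(j)})^2/d_{ij}^2.$$

In $\mathcal E(\nu^0)$, the difference $y_i-y_j$ has mean $-d_{ij}$ under $i$ and $d_{ij}$ under $j$. Its standard deviation is at most $2d_{ij}/(z_{(i)}+z_{(j)})$. As in the MRAC, prefer $i$ to $j$ when

$$y_i-y_j<d_{ij}(z_{(i)}-z_{(j)})/(z_{(i)}+z_{(j)}),$$

and select a class that is preferred to all the others in its cluster, if there is one. Under $i$, each comparison involving $i$ fails with probability at most $\alpha_i/(k-1)$. Thus $L\le|\nu^0|$.

Suppose $k\ge3$. If the cluster of $i$ has at most two members, the error is at most $\alpha_i/(k-1)<\alpha_i$. If it has at least three, two of the failure events overlap with positive probability, so the error is again below $\alpha_i$. By continuity, $\boldsymbol\alpha\in\mathcal R(s\nu^0)$ for some $s<1$.

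If all clusters are singletons, $\nu=0$ suffices. For a confusable pair, the Neyman–Pearson lemma shows that $\rho_{ij}(\nu)\ge z_{\alpha_i}+z_{\alpha_j}$ is necessary, so $L>0$.

For $k=2$, this condition is also sufficient. In that case $\kappa=1$, and $\rho_{12}^2=d_{12}^2/(\nu_1^{-1}+\nu_2^{-1})\le d_{12}^2|\nu|/4$, with equality at $\nu_1=\nu_2$.

(ii) Put $\nu_i=4h^2\kappa_{ii}$ in clusters with at least two members, and $\nu_i=0$ elsewhere. In such a cluster $c$, the variables $y_l$, $l\in c$, have variance $h^{-2}$. Since $d_{ij}\ge1$, the rule $\operatorname{argmin}_{l\in c}y_l$ errs with probability at most $P\{\max_{j\ne i}(Z_i-Z_j)\ge h\}=\alpha$.

For these classes, (1) gives $\nu_i^0\ge8z^2\kappa_{ii}$, which proves the bound. Both $h$ and $z$ are asymptotic to $(2\log k)^{1/2}$.

(iii) Write $d_{ij}=\|v_i-v_j\|^2$ with $v_i\in\mathbb R^r$. Reducing $r$ if necessary, we may assume that these points span $\mathbb R^r$ affinely.

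The theorem of Kiefer and Wolfowitz (1960), applied to the vectors $(1,v_l^T)^T$, gives probability weights $w_l$ with the following property. If $\bar v$ and $V$ are the weighted mean and covariance matrix of the $v_l$, then $(v_l-\bar v)^TV^{-1}(v_l-\bar v)\le r$ for all $l$. Hence $(v_i-v_j)^TV^{-1}(v_i-v_j)\le4r$.

For $\nu=sw$, the bound $\kappa_{cl}\le1$ and the Cauchy–Schwarz inequality give

$$\rho_{ij}(\nu)^2\ge s(v_i-v_j)^TV(v_i-v_j)\ge sd_{ij}^2/(4r).$$

Under $i\in c$, the nearest-mean rule has error at most $\sum_{j\in c\setminus\{i\}}\Phi(-\rho_{ij}/2)$, where $\Phi$ is the standard normal distribution function. This is at most $\alpha$ for $s=16rz^2$.

For the second bound, note that the $v_j$ are at least distance one apart. For an integer $n\ge1$, a volume comparison shows that at most $\{2(n+1)^{1/2}+1\}^r\le4^{nr}$ of them satisfy $n\le d_{ij}<n+1$. Using $\Phi(-x)\le e^{-x^2/2}/2$ and $s=32r\{r\log4+\log(1/\alpha)\}$, we bound the error by

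$$\frac12\sum_{n\ge1}4^{nr}e^{-sn/(32r)}=\frac{\alpha}{2(1-\alpha)}\le\alpha.$$

(iv) The upper bound follows from the same union bound for the nearest-mean rule.

Each $\rho_{ij}(\nu)^2$ is a minimum of linear functions of $\nu$, so it is concave and homogeneous. By the minimax theorem, there are probability weights $w_{ij}$ on the confusable pairs such that $\sum w_{ij}\rho_{ij}(\nu)^2\le\rho_*^2|\nu|$ for all $\nu$.

If $e\in\mathcal R(\nu)$, then $(e_i+e_j)/2\ge\Phi(-\rho_{ij}/2)$. The function $x\mapsto4\max(z_x,0)^2$ is convex and nonincreasing. Let $-t$ be its slope at $\alpha$. Then

$$\rho_{ij}(\nu)^2\ge4z_\alpha^2-t\{(e_i+e_j)/2-\alpha\}.$$

Averaging with the weights $w_{ij}$ gives $|\nu|+q^T(e-\boldsymbol\alpha)\ge4z_\alpha^2/\rho_*^2$, for a vector $q\ge0$ that does not depend on $(\nu,e)$. Hence $L_*\ge4z_\alpha^2/\rho_*^2$. □

## References

Abramovich, F., Pensky, M. (2019). Classification with many classes: Challenges and pluses. *Journal of Multivariate Analysis*, *174*, 104536.

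Aoshima, M., Yata, K. (2011). Two-stage procedures for high-dimensional data. *Sequential Analysis*, *30*, 356–399.

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, *66*, 983–1010.

Aoshima, M., Yata, K. (2015). Geometric classifier for multiclass, high-dimensional data. *Sequential Analysis*, *34*, 279–294.

Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics*, *71*, 473–503.

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, *25*, 16–39.

Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, *96*, 469–478.

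Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics*, *12*, 793–815.

Dobbin, K. K., Simon, R. M. (2007). Sample size planning for developing classifiers using high-dimensional DNA microarray data. *Biostatistics*, *8*, 101–117.

Dutta, S., Ghosh, A. K. (2016). On some transformations of high dimension, low sample size data for nearest neighbor classification. *Machine Learning*, *102*, 57–83.

Hall, P., Marron, J. S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, *67*, 427–444.

Hall, P., Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Annals of Statistics*, *38*, 1071–1093.

Hyodo, M., Yamada, Y., Furukawa, H. (2015). Estimation of misclassification probability for multi-class classification based on the Euclidean distance in high-dimensional data. Technical Report 15-09, Hiroshima University.

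Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, *12*, 363–366.

Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, *28*, 1302–1338.

Minsker, S., Ndaoud, M., Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation. arXiv:2111.07041.

Mo, X., Chen, H. (2023). Rank-transformed dissimilarity profiles for high-dimensional classification. arXiv:2306.15199.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, *33*, 659–680.

Sánchez, B. N., Wu, M., Song, P. X. K., Wang, W. (2016). Study design in high-dimensional classification analysis. *Biostatistics*, *17*, 722–736.

Yata, K., Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis*, *101*, 2060–2077.
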